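# A square-root convergence bound for indefinite overlapping Schwarz preconditioning of elliptic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two additive Schwarz preconditioners proposed by Tan, Gong and Yan for the piecewise linear optimality system of the Poisson control problem. Let $\alpha$ be the regularization parameter, $H$ the coarse mesh size, $\delta$ the overlap and $\kappa=1+\min\{H,\alpha^{1/4}\}/\delta$. We prove that GMRES with the indefinite preconditioner reduces the residual, in a natural $\alpha$-dependent norm, by a factor $\varepsilon$ in $O(\sqrt\kappa\log(2/\varepsilon))$ steps. This holds for all $\alpha>0$ when the control acts on the whole domain. It holds uniformly over all measurable control sets when the domain is convex and $H\le C_0\alpha^{1/4}$, for any fixed $C_0$. For controls on the whole unit square with uniform meshes, we prove that MINRES with the positive definite preconditioner needs order $\kappa$ steps in the worst case, for every $\alpha$. We also show that the exponent $1/2$ in the GMRES bound cannot be lowered.

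**Key words.** Overlapping domain decomposition, elliptic optimal control, small overlap, GMRES, MINRES, resolvent estimate.

## 1. Introduction

Let $\Omega$ be a bounded Lipschitz polygon or polyhedron and let $\Omega_0\subseteq\Omega$ be measurable. Given $f,y_d\in L^2(\Omega)$ and $\alpha>0$, the problem under study is

$$\min_{u\in L^2(\Omega_0)}\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega_0)}^2$$

subject to

$$-\Delta y=f+1_{\Omega_0}u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega .$$

The optimal state and the adjoint state $y,p\in H_0^1(\Omega)$ solve

$$-\Delta y=f-\alpha^{-1}1_{\Omega_0}p,\qquad -\Delta p=y-y_d. \tag{1}$$

Each step of a semismooth Newton method for control constraints has this form as well, with $\Omega_0$ the current inactive set.

Tan, Gong and Yan [14] proposed two preconditioners of two level additive Schwarz type for (1). The first, $P_{\rm SPD}$, is positive definite and is used with MINRES. They proved that it is robust when $\Omega_0=\Omega$ and the overlap is generous. The second, $P_{\rm SI}$, solves a control problem on every subspace and is used with GMRES; see also Nguyen [12]. They proved that it is nonsingular and left its convergence open. In their experiments $P_{\rm SI}$ was much faster than $P_{\rm SPD}$, and it behaved like a Schwarz method for a positive definite problem.

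For the Poisson equation the Schwarz condition number is of order $H/\delta$ [6, 3], so the conjugate gradient method takes $O(\sqrt{H/\delta})$ steps. The GMRES theory of Cai and Widlund [4] requires a sufficiently fine coarse mesh, depending on the lower order terms. The closest parameter-explicit analysis is that of Graham, Spence and Vainikko [9] for complex shifts of the Laplacian, which also restricts the coarse mesh. See [2, 13] for spectral coarse spaces and Hermitian preconditioners. These works bound the norm of the preconditioned operator and the distance of its field of values from the origin. Such information yields at best $O(H/\delta)$ steps. For $\Omega_0=\Omega$, Gong, Kwok and Tan [8] proved $\alpha$-robust convergence of the two-subdomain alternating method, in the continuous and finite difference settings, by a maximum principle.

This paper shows that $P_{\rm SI}$ attains the conjugate gradient order and that $P_{\rm SPD}$ does not. Put

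$$L=\min\{H,\alpha^{1/4}\},\qquad \kappa=1+L/\delta,\qquad \tau=L/H .$$

* GMRES with $P_{\rm SI}$ reduces the residual by a factor $C\exp(-c\nu/\sqrt\kappa)$ in $\nu$ steps, in the norm defined in section 3 (Theorem 5.5). This covers $\Omega_0=\Omega$ for all $\alpha$, with no condition on $H$. It also covers every measurable $\Omega_0$ if $\Omega$ is convex and $H\le C_0\alpha^{1/4}$, where $C_0$ need not be small.
* For $\Omega_0=\Omega=(0,1)^2$ with uniform meshes, and for every $\alpha$, MINRES with $P_{\rm SPD}$ needs $c\kappa$ steps to halve the residual for some data (Theorem 6.2).

General local controls with $H/\alpha^{1/4}\to\infty$ are not covered.

The upper bound rests on two resolvent estimates. The first uses the sign structure of (1) to exclude a sector about the negative axis. The second uses the exactness of the local solvers to confine the small eigenvalues to a strip of width $O(1/\kappa)$ about the positive axis, except at the single scale $|\lambda|\approx\tau$. That scale costs only a constant factor in the iteration count.

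Section 2 describes the discretization and the decomposition, and section 3 introduces the preconditioners and the norm. Sections 4 and 5 prove the two resolvent estimates and the GMRES bound. Section 6 contains the lower bounds, and section 7 compares the results with the experiments of [14].

We write $A\lesssim B$ for $A\le CB$, and $A\approx B$ if also $B\lesssim A$. Constants depend only on $\Omega$, the shape regularity and quasi-uniformity of the meshes, and the constants in Assumptions 2.1 and 3.1. The $L^2$ norm is $\|\cdot\|_0$, and $|\cdot|_s$ is the $H^s$ seminorm. All spaces are complexified. For a Hermitian form we abbreviate $a(v)=a(v,v)$, and forms act on pairs by summing over the two components.

## 2. The discrete problem and the overlapping decomposition

Let $\mathcal T_H=\{\Omega_i\}_{i=1}^N$ and its refinement $\mathcal T_h$ be shape-regular, quasi-uniform simplicial meshes. Let $V_0\subset V_h\subset H^1_0(\Omega)$ be the corresponding piecewise linear spaces, let $I_h$ be nodal interpolation, and set $Z_h=V_h^2$. With $\sigma=\alpha^{-1/2}$, define

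$$a(u,v)=\int_\Omega\nabla u\cdot\nabla\bar v,\quad m(u,v)=\sigma\int_\Omega u\bar v,\quad m_0(u,v)=\sigma\int_{\Omega_0}u\bar v,\quad b=a+m,$$

and $\|v\|_b=b(v)^{1/2}$. Note that $\sigma L^2\le1$.

Replace $p$ by $\alpha^{1/2}p$. The discrete problem is then to find $z=(y,p)\in Z_h$ with

$$k(z,w):=m(y,\phi)-a(p,\phi)-a(y,\psi)-m_0(p,\psi)=\sigma(y_d,\phi)-(f,\psi)$$

for all $w=(\phi,\psi)\in Z_h$. Up to this scaling and a common factor, $k$ and $b$ are the forms (6) and (21) of [14]. The form $k$ is Hermitian, and

$$k(z,w)=-a(z,Jw)+\tilde m(z,w),\qquad J(\phi,\psi)=(\psi,\phi),\qquad \tilde m(z,w)=m(y,\phi)-m_0(p,\psi). \tag{2}$$

**Assumption 2.1.** *We have $h/C_D\le\delta\le H$. Each $\hat\Omega_i$ is the interior of a union of fine elements, and*
$$\{x\in\Omega:\operatorname{dist}(x,\Omega_i)<\delta\}\subset\hat\Omega_i\subset\{x\in\Omega:\operatorname{dist}(x,\Omega_i)<C_D\delta\}.$$

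This assumption is in force throughout. Let $V_i=V_h\cap H_0^1(\hat\Omega_i)$ for $i\ge1$, and $Z_i=V_i^2$ for $i\ge0$. Let $\Gamma=\bigcup_i\partial\Omega_i$, with $L^2$ norm $\|\cdot\|_\Gamma$. We denote by $\Gamma_\delta$ a neighbourhood of $\Gamma$ whose width is a sufficiently large fixed multiple of $\delta$.

The $\hat\Omega_i$ have bounded overlap. Hence $a(\sum_{i\ge1}v_i)\lesssim\sum_{i\ge1}a(v_i)$ for $v_i\in V_i$, and likewise for $m$ and $\|\cdot\|_\Gamma^2$. The multiplicative trace inequality, applied on $\Omega_j$ and its inner parallel simplices, gives the standard estimate

$$\|v\|^2_{0,\partial\Omega_j}+\delta^{-1}\|v\|^2_{0,\Omega_j\cap\Gamma_\delta}\lesssim r|v|^2_{1,\Omega_j}+r^{-1}\|v\|^2_{0,\Omega_j},\qquad 0<r\le H. \tag{3}$$

The next lemma follows Dryja and Widlund [6]; see also [15, Chapter 3].

**Lemma 2.2.**

(i) *If $i\ge1$ and $v\in V_i$, then $\|v\|_\Gamma^2\lesssim\delta\,a(v)$.*

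(ii) *Every $e\in V_h$ is a sum $\sum_{i\ge1}e_i$ with $e_i\in V_i$ and $\sum b(e_i)\lesssim\kappa\,(a(e)+L^{-2}\|e\|_0^2)$.*

(iii) *Every $v\in V_h$ is a sum $\sum_{i\ge0}v_i$ with $v_i\in V_i$ and $\sum b(v_i)\lesssim\kappa\, b(v)$.*

*Proof.* (i) Friedrichs' inequality in the shell of width $C_D\delta$ about $\Omega_i$ gives $\|v\|_{0,\Omega\setminus\Omega_i}\lesssim\delta|v|_1$. Apply (3) with $r=\delta$ on each $\Omega_j$ with $j\ne i$.

(ii) Take $e_i=I_h(\theta_ie)$, where $\{\theta_i\}$ is the usual piecewise linear partition of unity. Its gradients are $O(1/\delta)$ and are supported in $\Gamma_\delta$. Thus $\sum b(e_i)\lesssim b(e)+\delta^{-2}\|e\|_{0,\Gamma_\delta}^2$. Apply (3) with $r=L$.

(iii) Let $v_0\in V_0$ be the Clément interpolant of $v$, and let $e=v-v_0$. Then $b(v_0)\lesssim b(v)$ and $\|e\|_0\lesssim\min\{H|v|_1,\|v\|_0\}\lesssim L\|v\|_b$. Apply (ii). □

## 3. The preconditioners and the norm

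Define $T_i,T_i^+:Z_h\to Z_i$ by

$$k(T_iz,w)=k(z,w),\qquad b(T_i^+z,w)=k(z,w)\qquad\forall w\in Z_i .$$

The preconditioned operators of [14] are

$$T=P_{\rm SI}K=\sum_{i=0}^NT_i,\qquad P_{\rm SPD}K=\sum_{i=0}^NT_i^+ ,$$

where $K$ represents $k$. In sections 3–5 we use the following hypothesis.

**Assumption 3.1.** *For a fixed $C_0$, at least one of the following holds.*

(A) $m(v)\le C_0\,(a(v)+m_0(v))$ *for all $v\in V_h$.*

(B) *$\Omega$ is convex and $H\le C_0\alpha^{1/4}$.*

Condition (A) holds with $C_0=1$ if $\Omega_0=\Omega$. By Poincaré's inequality it also holds if every cube of side $\alpha^{1/4}$ has a fixed fraction of its volume in $\Omega_0$ or outside $\Omega$.

Condition (B) places no restriction on $\Omega_0$. Let $Q_0$ be the $a$-orthogonal projection onto $V_0$. Under (B) we have $\tau\approx1$ and

$$m(e)\lesssim H^{-2}\|e\|_0^2\lesssim a(e)\qquad\text{if } Q_0e=0,\ \text{ or } e\in V_i\ (i\ge1),\ \text{ or } e|_\Gamma=0 . \tag{4}$$

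The first case is the Aubin–Nitsche estimate, and the others are Friedrichs' inequality.

We use a Schur complement norm of the kind studied by Zulehner [16]. Let $Y$ be any finite dimensional space with Hermitian forms $a>0$ and $m\ge m_0\ge0$. Define $b$ and $k$ as above, and set

$$[p]_Y=\sup_{0\ne\phi\in Y}\frac{|a(p,\phi)|}{\|\phi\|_b},\qquad \|(y,p)\|_Y^2=b(y)+m_0(p)+[p]_Y^2 .$$

This is a Hilbert norm on $Y^2$, and $\|z\|_Y\le\|z\|_b$. For $Y=V_h$ we write $[\cdot]$ and $\|\cdot\|_*$.

**Lemma 3.2.** *With absolute constants,*
$$\sup_{0\ne w\in Y^2}\frac{|k(z,w)|}{\|w\|_Y}\approx\|z\|_Y\qquad\forall z\in Y^2 .$$
*If $m\lesssim a+m_0$ on $Y$, then $\|z\|_Y\approx\|z\|_b$.*

*Proof.* Denote the supremum by $F$. The Cauchy–Schwarz inequality gives $F\le2\|z\|_Y$. Testing with $(y,-p)$ and taking real parts gives $m(y)+m_0(p)\le F\|z\|_Y$. Testing with $(\phi,0)$ and with $(0,y)$ gives
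$$[p]_Y\le F+m(y)^{1/2},\qquad a(y)\le(F+m_0(p)^{1/2})\|y\|_b .$$
Hence $\|z\|_Y^2\lesssim F^2+F\|z\|_Y$, which proves the first claim. The second follows from $b(p)\lesssim a(p)+m_0(p)\le[p]_Y\|p\|_b+m_0(p)$. □

In particular, under (A) the norm $\|\cdot\|_*$ is equivalent to the norm $\|\cdot\|_b$ used in [14].

**Lemma 3.3.** *Let $Y\subset V_h$ be a subspace. If $Y=V_i$ with $i\ge1$, or if all functions in $Y$ vanish on $\Gamma$, then $\|\cdot\|_Y\approx\|\cdot\|_*\approx\|\cdot\|_b$ on $Y^2$. If $Y\supset V_0$, then $\|\cdot\|_Y\approx\|\cdot\|_*$ on $Y^2$.*

*Proof.* We always have $\|\cdot\|_Y\le\|\cdot\|_*\le\|\cdot\|_b$. Lemma 3.2 and (4) settle every case except $Y\supset V_0$ under (B). In that case let $Q_Y$ be the $a$-orthogonal projection onto $Y$. Since $Q_0(\phi-Q_Y\phi)=0$, (4) gives $\|Q_Y\phi\|_b\lesssim\|\phi\|_b$. For $p\in Y$ we have $a(p,\phi)=a(p,Q_Y\phi)$, so $[p]\lesssim[p]_Y$. □

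It follows that all $T_i$ are well defined and that $\|T_0\|_*\lesssim1$. Apply Lemma 3.2 to $V_1\times\dots\times V_N$ with the direct sums of the forms. Bounded overlap then gives $\sum_{i\ge1}b(T_iz)\lesssim\|z\|_*^2$. Therefore

$$\|T\|_*\lesssim1. \tag{5}$$

## 4. The robustness of $P_{\rm SI}$ in a sector

This section gives a quantitative form of the nonsingularity result [14, Lemma 5.2], whose choice of test function we used in Lemma 3.2.

**Lemma 4.1.** *Every $w\in Z_h$ is a sum $\sum_{i\ge0}w_i$ with $w_i\in Z_i$ and $\|w_0\|_*^2+\sum_{i\ge1}b(w_i)\lesssim\kappa\|w\|_*^2$.*

*Proof.* Under (A) this is Lemma 2.2(iii). Under (B), put $w_0=Q_0w$ and $e=w-w_0$. By (4),
$$a(e)=a(w,e)\le\|w\|_*\|e\|_b\lesssim\|w\|_*\,a(e)^{1/2}.$$
Thus $b(e)+L^{-2}\|e\|_0^2\lesssim\|w\|_*^2$, and Lemma 2.2(ii) applies. □

For tuples $\mathbf u,\mathbf v$ in $Y=V_0\times\dots\times V_N$, define

$$a_t(\mathbf u,\mathbf v)=a\Big(\sum_iu_i,\sum_iv_i\Big)+t\sum_ia(u_i,v_i),$$

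and define $m_t$, $(m_0)_t$, $b_t$ and $k_t$ in the same way. For $t>0$, Lemma 3.2 applies to these forms. We denote the resulting norms by $[\cdot]_Y$ and $\|\cdot\|_Y$.

**Lemma 4.2.** *For $0<t\lesssim1$ and $\mathbf w\in Y^2$,*
$$\Big\|\sum_iw_i\Big\|_*^2+t\|w_0\|_*^2+t\sum_{i\ge1}b(w_i)\lesssim\|\mathbf w\|_Y^2 .$$

*Proof.* Under (A) the right side is equivalent to $b_t(\mathbf w)$, and the claim is immediate.

Assume (B) and write $\mathbf w=(\mathbf y,\mathbf p)$. The middle term is bounded by the other two. In view of (4), it suffices to show

$$\Big[\sum_ip_i\Big]^2+t\sum_{i\ge1}a(p_i)\lesssim[\mathbf p]_Y^2. \tag{6}$$

Given $\phi\in V_h$ and $g_i\in V_i$ for $i\ge1$, let $\boldsymbol\phi=(\phi_i)\in Y$ solve
$$a_t(\mathbf v,\boldsymbol\phi)=a\Big(\sum_iv_i,\phi\Big)+t\sum_{i\ge1}a(v_i,g_i)\qquad\forall\mathbf v\in Y .$$
Put $G=b(\phi)+t\sum_{i\ge1}a(g_i)$, $s'=\sum_{i\ge1}\phi_i$ and $s=\phi_0+s'$. Then $a_t(\boldsymbol\phi)\le G$. By (4),
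$$t\,m(s')\lesssim t\sum_{i\ge1}m(\phi_i)\lesssim G.$$

The coarse equation reads $Q_0s+t\phi_0=Q_0\phi$. Hence
$$e:=s+t\phi_0=\phi+(I-Q_0)(s-\phi),$$
and $m(e)\lesssim G$ by (4). The identities $(1+t)s=e+ts'$ and $(1+t)\phi_0=e-s'$ now give $m(s)+t\,m(\phi_0)\lesssim G$. So $b_t(\boldsymbol\phi)\lesssim G$, and
$$\Big|a\Big(\sum_ip_i,\phi\Big)+t\sum_{i\ge1}a(p_i,g_i)\Big|=|a_t(\mathbf p,\boldsymbol\phi)|\lesssim[\mathbf p]_YG^{1/2}.$$
Choosing first $g_i=0$, and then $\phi=0$ and $g_i=p_i$, proves (6). □

**Theorem 4.3.** *Under Assumptions 2.1 and 3.1 there are constants $c_1\in(0,\frac12]$, $C_1\ge2$ and $\theta_0\in(0,\frac\pi2]$ such that*
$$\|(T-\lambda)^{-1}\|_*\lesssim(|\lambda|+\kappa^{-1})^{-1}$$
*whenever $|\lambda|\le c_1/\kappa$, or $|\lambda|\ge C_1$, or $|\arg(-\lambda)|\le\theta_0$.*

*Proof.* Let $0<t\lesssim1$, $r=(T+t)z$ and $\mathbf z=(T_iz)_{i\ge0}$. The definition of $T_i$ gives

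$$k_t(\mathbf z,\mathbf w)=k\Big(r,\sum_iw_i\Big)\qquad\forall\mathbf w\in Y^2. \tag{7}$$

Lemmas 3.2 and 4.2 yield $\|\mathbf z\|_Y\lesssim\|r\|_*$, and then
$$\|Tz\|_*^2+t\|T_0z\|_*^2+t\sum_{i\ge1}b(T_iz)\lesssim\|r\|_*^2 .$$
Since $tz=r-Tz$, we obtain $\|(T+t)^{-1}\|_*\lesssim1/t$.

Next, decompose $w$ by Lemma 4.1 and use $k(z,w)=\sum_ik(T_iz,w_i)$. This gives
$$\|z\|_*\lesssim(\kappa/t)^{1/2}\|r\|_*\le(\kappa/t)^{1/2}\|Tz\|_*+(\kappa t)^{1/2}\|z\|_* .$$
Taking $t=c/\kappa$ with $c$ small shows $\|T^{-1}\|_*\lesssim\kappa$. The theorem follows from these two bounds and (5) by Neumann series. □

## 5. The convergence of GMRES with $P_{\rm SI}$

In Lemmas 5.1–5.3 we assume that $\kappa$ exceeds a sufficiently large constant, so that $h\lesssim\delta\approx L/\kappa$ is small compared with $L$. Let

$$U=\{v\in V_h:\ v(x)=0\text{ whenever }\operatorname{dist}(x,\Gamma)\le C_D\delta\}=\bigoplus_{j=1}^NU_j,$$

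where $U_j$ consists of the functions in $U$ supported in $\Omega_j$. Then $U_j\subset V_j$, and the functions in $V_i$ vanish on the support of $U_j$ for $i\ne0,j$.

Let $\Pi$ be the $k$-orthogonal projection onto $U^2$. By Lemmas 3.2 and 3.3, $\|\Pi z\|_b\lesssim\|z\|_*$. Moreover $\Pi Z_i\subset U_i^2\subset Z_i$ for $i\ge1$. We call $z$ *$k$-harmonic* if $\Pi z=0$.

**Lemma 5.1.** *Suppose $\varphi|_{\Omega_j}\in H^2(\Omega_j)\cap H_0^1(\Omega_j)$ for all $j$, and put $\langle\varphi\rangle^2=|\varphi|_1^2+L^2\sum_j\|\Delta\varphi\|_{0,\Omega_j}^2$. Then*
$$\sum_j\|\nabla\varphi\|_{0,\partial\Omega_j}^2\lesssim L^{-1}\langle\varphi\rangle^2,\qquad\inf_{u\in U}b(\varphi-u)\lesssim\kappa^{-1}\langle\varphi\rangle^2 .$$

*Proof.* Since $\Omega_j$ is convex, $|\varphi|_{2,\Omega_j}\le\|\Delta\varphi\|_{0,\Omega_j}$ [11, Chapter 3]. Apply (3) to $\nabla\varphi$ with $r=L$. This gives the first estimate, and also $|\varphi|_{1,\Gamma_\delta}^2\lesssim\kappa^{-1}\langle\varphi\rangle^2$.

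The interpolant $\varphi_h=I_h\varphi$ satisfies $b(\varphi-\varphi_h)\lesssim(h/L)^2\langle\varphi\rangle^2$. Choose a piecewise linear cutoff $\chi$, equal to one outside $\Gamma_\delta$ and with $|\nabla\chi|\lesssim1/\delta$, such that $u=I_h(\chi\varphi_h)\in U$. Since $\varphi_h|_\Gamma=0$, Friedrichs' inequality in the strip gives
$$b(\varphi_h-u)\lesssim|\varphi_h|^2_{1,\Gamma_\delta}+\delta^{-2}\|\varphi_h\|^2_{0,\Gamma_\delta}\lesssim|\varphi_h|_{1,\Gamma_\delta}^2\lesssim\kappa^{-1}\langle\varphi\rangle^2 .\qquad□$$

**Lemma 5.2.** *Let $z$ be $k$-harmonic and put $E(z)=b(z)+\delta^{-1}\|z\|_\Gamma^2$. Then*

$$m(z)\lesssim\kappa^{-1}E(z), \tag{8}$$

$$|k(w_0,z)|\lesssim(\tau/\kappa)^{1/2}\|w_0\|_*E(z)^{1/2}\qquad\forall w_0\in Z_0. \tag{9}$$

*Proof.* Write $z=z'+u$, where $u\in U^2$ and $z'$ is $b$-orthogonal to $U^2$. Then $E(z')\le E(z)$. For $u'\in U^2$, (2) gives
$$k(u,u')=-k(z',u')=-m(z',Ju')-\tilde m(z',u').$$
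Hence $b(u)\lesssim m(z')$, and it suffices to prove (8) for a component $v$ of $z'$.

Solve $-\Delta\varphi+\sigma\varphi=\sigma v$ in each $\Omega_j$, with $\varphi|_\Gamma=0$. Then $b(\varphi)\le m(v)$, and so $\langle\varphi\rangle^2\lesssim m(v)$ because $\sigma L^2\le1$. For every $u''\in U$, Green's formula gives
$$m(v)=b(v,\varphi-u'')-\sum_j\int_{\partial\Omega_j}v\,\partial_n\bar\varphi .$$
By Lemma 5.1, $m(v)\lesssim\kappa^{-1/2}E(v)^{1/2}m(v)^{1/2}$. This proves (8).

We turn to (9). For a component $v_0$ of $w_0$, let $j_F$ be the constant jump of its normal derivative across the interior coarse face $F$. Then $a(v_0,v)=\sum_F\int_Fj_F\bar v$. We claim that
$$X:=H\sum_F|F|\,|j_F|^2\lesssim\|w_0\|_*^2 .$$
Scaling gives $X\lesssim a(v_0)$, which suffices except for the second component under (B). In that case take $v=H\sum_Fj_F\beta_F$, where $\beta_F$ is the nodal interpolant of the coarse face bubble. Then $a(v_0,v)\approx X$ and $b(v)\lesssim X$, so $X\lesssim[v_0]^2$. The claim implies

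$$|a(w_0,Jz)|\lesssim H^{-1/2}\|w_0\|_*\|z\|_\Gamma\lesssim(\tau/\kappa)^{1/2}\|w_0\|_*E(z)^{1/2}. \tag{10}$$

If (B) holds or $L=H$, then $\tau\approx1$. In this case (9) follows from (8), (10) and $|\tilde m(w_0,z)|\le\|w_0\|_*m(z)^{1/2}$.

Otherwise (A) holds and $\sigma L^2=1$. Let $\tilde w$ equal $w_0$ on $\Gamma$ and solve $-\Delta\tilde w+\sigma\tilde w=0$ in each $\Omega_j$. It minimizes $b$ for this trace. Comparison with $(1-\operatorname{dist}(\cdot,\Gamma)/L)_+w_0$ gives $b(\tilde w)\lesssim\tau\,b(w_0)$.

Put $\varphi=w_0-\tilde w$. Since $w_0$ is harmonic in each $\Omega_j$, we have $a(\varphi)\le a(\tilde w)$ and $\Delta\varphi=-\sigma\tilde w$ there. Thus $\langle\varphi\rangle^2\lesssim\tau\,b(w_0)$. Now
$$k(w_0,z)=k(\varphi,z)+\tilde m(\tilde w,z)-a(w_0,Jz)+a(\varphi,Jz).$$
In the first term we may subtract any element of $U^2$ from $\varphi$, so Lemma 5.1 bounds it as required. The second and third terms are bounded by (8) and (10). For the last, Green's formula and Lemma 5.1 give
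$$|a(\varphi,Jz)|\lesssim\langle\varphi\rangle\big(m(z)^{1/2}+L^{-1/2}\|z\|_\Gamma\big)\lesssim\kappa^{-1/2}\langle\varphi\rangle E(z)^{1/2}.\qquad□$$

Define the Schur complement form
$$\hat k(z,w)=k((I-\Pi)z,(I-\Pi)w)=k(z,w)-k(\Pi z,w).$$

**Lemma 5.3.** *For $z_0\in Z_0$,*
$$\|(I-\Pi)z_0\|_*\approx\tau^{1/2}\|z_0\|_*,\qquad\sup_{0\ne w_0\in Z_0}\frac{|\hat k(z_0,w_0)|}{\|w_0\|_*}\approx\tau\|z_0\|_* .$$

*Proof.* Since $\Pi$ is bounded, $\|(I-\Pi)z_0\|_*\approx\inf_{u\in U^2}\|z_0+u\|_*$.

For the upper bound, take $u=0$ if (B) holds or $L=H$. Otherwise take $z_0+u=I_h(\chi z_0)$, where $\chi$ is piecewise linear, equals one on $\Gamma_\delta$, vanishes at distance greater than $L$ from $\Gamma$, and has $|\nabla\chi|\lesssim1/L$. Then $b(z_0+u)\lesssim\tau\,b(z_0)$.

For the lower bound, let $z=z_0+u$ and note that $a(z_0,u)=0$. Under (A) we have $a(z_0)\le a(z)$, and (3) gives
$$m(z_0)\lesssim\sigma H\|z\|_\Gamma^2\lesssim\sigma H\big(L\,a(z)+L^{-1}\|z\|_0^2\big)\le\tau^{-1}b(z).$$
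Under (B), (4) gives $b(u)\lesssim a(u)=a(z,u)\le\|z\|_*\|u\|_b$, so $\|z_0\|_*\lesssim\|z\|_*$. This proves the first assertion.

For the second, apply Lemmas 3.2 and 3.3 with $Y=V_0+U$ to $(I-\Pi)z_0$. Use $k((I-\Pi)z_0,w_0+u)=\hat k(z_0,w_0)$ and the first assertion. □

**Proposition 5.4.** *There are constants $c_2\in(0,1)$ and $C_2\ge2$ with the following property. If*
$$d:=\operatorname{dist}(\lambda,[0,\infty))\ge C_2/\kappa,\qquad|\lambda|\le\tfrac12,\qquad|\lambda|\notin(c_2\tau,C_2\tau),$$
*then $\|(T-\lambda)^{-1}\|_*\lesssim1/d$.*

*Proof.* The hypotheses force $\kappa\ge2C_2$, so the preceding lemmas apply when $C_2$ is large. Put
$$t=|\lambda|,\qquad\vartheta=d/t\le1,\qquad\epsilon=1/(\kappa d)\le1/C_2 .$$

*Step 1: the harmonic local components.* Let $\mathbf H$ be the space of tuples $\mathbf g$ with $g_0=0$ and with $k$-harmonic $g_i\in Z_i$. Write $g=\sum g_i$ and $\|\mathbf g\|_t^2=b_t(\mathbf g)$. Lemma 2.2(i) gives
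$$E(g)+\sum_iE(g_i)\lesssim\sum_ib(g_i)\le t^{-1}\|\mathbf g\|_t^2.$$
Since $1/(\kappa t)=\epsilon\vartheta$, Lemma 5.2 yields

$$m(g)+\sum_im(g_i)\lesssim\epsilon\vartheta\|\mathbf g\|_t^2,\qquad|k(w_0,g)|\lesssim(\tau\epsilon\vartheta)^{1/2}\|w_0\|_*\|\mathbf g\|_t. \tag{11}$$

Take $g_i'=(I-\Pi)Jg_i$. Then $\mathbf g'\in\mathbf H$ and $\|\mathbf g'\|_t\lesssim\|\mathbf g\|_t$. By harmonicity, (2) and (11),
$$k_{-\lambda}(\mathbf g,\mathbf g')=k_{-\lambda}(\mathbf g,J\mathbf g)=-\Big(a(g)-\lambda\sum_ia(g_i)\Big)+O(\epsilon\vartheta)\|\mathbf g\|_t^2 .$$
For $x,x'\ge0$ we have $|x-\lambda x'|\ge dx'$, and hence $|x-\lambda x'|\ge\frac\vartheta3(x+tx')$. For small $\epsilon$ it follows that

$$\sup_{0\ne\mathbf g'\in\mathbf H}\frac{|k_{-\lambda}(\mathbf g,\mathbf g')|}{\|\mathbf g'\|_t}\gtrsim\vartheta\|\mathbf g\|_t. \tag{12}$$

*Step 2: elimination of the interior components.* Let $r=(T-\lambda)z$ and $z_i=T_iz$. For $i\ge1$ split $z_i=u_i+g_i$ with $u_i=\Pi z_i$, and put $u=\sum u_i$. Identity (7) holds with $-\lambda$ in place of $t$. Testing it with the spaces $U_i^2$ and with $\mathbf H$ gives

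$$(1-\lambda)u=\Pi(r-z_0),\qquad k_{-\lambda}(\mathbf g,\mathbf g')=k(r-z_0,g')\quad\forall\mathbf g'\in\mathbf H. \tag{13}$$

Testing with $w_0\in Z_0$ gives $k((1-\lambda)z_0+u+g,w_0)=k(r,w_0)$. Multiply by $1-\lambda$ and substitute for $u$:

$$\hat k(z_0,w_0)-\lambda(2-\lambda)k(z_0,w_0)=\hat k(r,w_0)-\lambda k(r,w_0)-(1-\lambda)k(g,w_0). \tag{14}$$

*Step 3: the coarse component.* On $Z_0$, the two forms on the left of (14) have continuity and inf-sup constants of order $\tau$ and $t$, respectively. If $c_2$ is small and $C_2$ is large, one form dominates the other. Their difference then has inf-sup constant $\gtrsim\mu:=\max\{t,\tau\}$.

Put $\xi=\mu^{1/2}\|z_0\|_*$. Since $\tau^{1/2}+t\le2\mu^{1/2}$, Lemma 5.3 and (11)–(14) give
$$\xi\lesssim\|r\|_*+(\epsilon\vartheta)^{1/2}\|\mathbf g\|_t,\qquad\vartheta\|\mathbf g\|_t\lesssim\|r\|_*+(\epsilon\vartheta)^{1/2}\xi .$$
These constants do not grow with $C_2$. For $C_2$ large we may therefore absorb the coupling terms, and obtain $\xi+\|\mathbf g\|_t\lesssim\|r\|_*/\vartheta$. Finally,
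$$Tz=(I-\Pi)z_0+(1-\lambda)^{-1}\Pi(r-\lambda z_0)+g,$$
so $\|Tz\|_*\lesssim\|r\|_*/\vartheta$. Since $\lambda z=Tz-r$, we conclude that $\|z\|_*\lesssim\|r\|_*/d$. □

Passing from resolvent bounds to GMRES through potential theory and Faber polynomials is a standard technique [5, 1]. We use the following classical fact [7, Chapter I, §6]. Let $\Sigma$ be a closed Jordan domain whose boundary has total rotation $\mathcal V$. Let $\Phi$ map its exterior conformally onto the exterior of the unit disc, fixing $\infty$. Then the Faber polynomial $F_n$, which is the polynomial part of $\Phi^n$ at infinity, satisfies $|F_n|\le\mathcal V/\pi$ on $\Sigma$.

**Theorem 5.5.** *Let Assumptions 2.1 and 3.1 hold. For every $\nu$ there is a real polynomial $q$ of degree at most $\nu$, with $q(0)=1$, such that*
$$\|q(P_{\rm SI}K)\|_*\le C\exp(-c\,\nu/\sqrt\kappa).$$
*Hence the preconditioned residuals of GMRES in the norm $\|\cdot\|_*$ satisfy*
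$$\|r_\nu\|_*\le C\exp(-c\,\nu/\sqrt\kappa)\,\|r_0\|_* .$$
*Under (A) the same holds in the norm $\|\cdot\|_b$. For fixed $C_0$, the constants are independent of $\alpha$, $h$, $H$, $\delta$ and $\Omega_0$.*

*Proof. Step 1: the spectral set.* Put $\eta=1/\kappa$. Let $\Sigma$ consist of all $\lambda$ with $c_1\eta\le|\lambda|\le C_1$ and $|\arg\lambda|\le\pi-\theta_0$ that satisfy at least one of
$$\operatorname{dist}(\lambda,[0,\infty))\le C_2\eta,\qquad c_2\tau\le|\lambda|\le C_2\tau,\qquad|\lambda|\ge\tfrac12 .$$
Each circle about the origin with radius in $[c_1\eta,C_1]$ meets $\Sigma$ in one arc centred on the positive axis. The set $\Sigma$ is a closed Jordan domain whose boundary consists of boundedly many segments and circular arcs. Thus $\mathcal V\lesssim1$ and $\int_{\partial\Sigma}|\lambda|^{-2}|d\lambda|\lesssim\kappa$.

By Theorem 4.3 and Proposition 5.4, $\|(T-\lambda)^{-1}\|_*\lesssim\kappa$ outside $\Sigma$, and hence also on $\partial\Sigma$.

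*Step 2: the Green function.* We show that $\log|\Phi(0)|\gtrsim\eta^{1/2}$. The function $G(w)=\log|\Phi(-w^2)|$ is positive and harmonic wherever $-w^2\notin\Sigma$. This region contains the sector $|\arg w|<\theta_0/2$ and the disc $|w|^2<c_1\eta$. By Harnack's inequality, $G(x)\approx G(x')$ for positive $x\approx x'$, and $G(0)\approx G(\eta^{1/2})$. Also $G(1)\gtrsim1$, because $|\Phi(\lambda)|\ge|\lambda|/C_1$.

Suppose that $C_2\eta\le x_1^2<x_2^2\le\frac12$, with $x_1,x_2>0$, and that $(x_1^2,x_2^2)$ does not meet $[c_2\tau,C_2\tau]$. In the open disc with diameter $(x_1,x_2)$ we have $x_1<|w|<x_2$ and
$$|w^2+s^2|=|w+\mathrm is|\,|w-\mathrm is|>x_1^2\qquad\forall s\in\mathbb R .$$
So $-w^2\notin\Sigma$ throughout this disc. If $x_2\ge3x_1$, Harnack's inequality in the disc gives $G(2x_1)\ge(x_1/x_2)\,G(\frac{x_1+x_2}2)$. In all cases, therefore, $G(x_1)\gtrsim(x_1/x_2)\,G(x_2)$.

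The interval $[\eta^{1/2},1]$ is a union of at most two such intervals and three intervals with bounded ratio of endpoints. Multiplying the estimates gives $G(0)\gtrsim\eta^{1/2}$.

*Step 3: the polynomial.* The maximum principle for $F_n-\Phi^n$ outside $\Sigma$ gives
$$|F_n(0)|\ge e^{nG(0)}-1-\mathcal V/\pi .$$
So for some $n\lesssim\sqrt\kappa$ the polynomial $q_1=F_n/F_n(0)$, which is real by symmetry, satisfies $|q_1|\le\frac12$ on $\Sigma$. Define the polynomial
$$q_2(\lambda)=\frac{q_1(\lambda)-q_1(\eta)}{(1-q_1(\eta))(1-\lambda/\eta)} .$$
Then $q_2(0)=1$. Since $\Sigma$ contains the disc $|\lambda-\eta|\le\eta/2$, we have $|q_2(\lambda)|\lesssim\eta/|\lambda|$ on $\partial\Sigma$.

The polynomial $q=q_1^jq_2^2$ has degree at most $(j+2)n$, and Cauchy's formula gives
$$\|q(T)\|_*\lesssim2^{-j}\kappa\,\eta^2\int_{\partial\Sigma}\frac{|d\lambda|}{|\lambda|^2}\lesssim2^{-j}.$$
Take $j=\lfloor\nu/n\rfloor-2$ if $\nu\ge2n$, and $q=1$ otherwise. □

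**Remark 5.6.** The norm $\|\cdot\|_*$ is equivalent to the Euclidean coefficient norm up to fixed powers of $h$ and $\alpha$. Under the same assumptions, Euclidean GMRES therefore reaches a tolerance $\varepsilon$ in $O(\sqrt\kappa\,(\log(2/\varepsilon)+|\log h|+|\log\alpha|))$ steps.

## 6. Lower bounds for $P_{\rm SPD}$ and $P_{\rm SI}$

In this section $\Omega_0=\Omega=(0,1)^2$. The meshes consist of squares of sides $H\le\frac12$ and $h$, cut by parallel diagonals. Each $\hat\Omega_i$ is obtained by adding $n$ layers of fine elements, so $\delta\approx nh$.

Lemmas 2.2(iii) and 3.2, together with bounded overlap, show that the eigenvalues of $P_{\rm SPD}K$ have modulus in $[c/\kappa,C]$. So MINRES halves the residual in $O(\kappa)$ steps. A large condition number alone would not give a matching lower bound, since the eigenvalues might cluster. We show that they fill an interval, by localizing the classical Fourier modes of the Schwarz method on two half-planes.

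**Lemma 6.1.** *Let $0<\alpha\le\infty$, where $\alpha=\infty$ means $\sigma=0$ and $L=H$. Every point of $[-\frac12,\frac12]$ lies within $C/\kappa$ of an eigenvalue of $P_{\rm SPD}K$.*

*Proof.* The map $(y,p)\mapsto(p,-y)$ preserves $b$ and each $Z_i$, and changes the sign of $k$. So the spectrum is symmetric about zero. It suffices to treat large $\kappa$ and $\lambda\in(0,\frac12]$ with $\lambda\kappa$ larger than a suitable constant.

*Step 1: a wave packet.* Index the fine nodes by $(l,j)\in\mathbb Z^2$, with the origin at a node nearest to the midpoint of an interior horizontal coarse edge. Put $R=L/(20h)$, so that $R/n\approx\kappa$ and $\sigma h^2\lesssim R^{-2}$.

Only two local spaces are present in the box $|l|,|j|\le R+3$. We call them $V_-$ and $V_+$. In the box they consist of the grid functions vanishing for $j\ge n$ and for $j\le-n$, respectively. Functions in $V_0$ are affine in $l$ on each row of the box. The form $a$ is given by the five-point stencil $A$.

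Define $\zeta=e^{-s}$ and $\theta\in(0,1)$ by
$$1-\zeta^{2n}=\lambda,\qquad2-\cos\theta=\cosh s .$$
Then $\theta\approx s\approx\lambda/n$, and $\rho:=Rs\approx\lambda\kappa$ is large. Put
$$f_-(j)=\zeta^{|j+n|}-\zeta^{2n}\zeta^{|j-n|},\qquad f_+(j)=f_-(-j).$$
Then $f_-(j)=0$ for $j\ge n$, $f_-(-n)\approx\lambda$ and $|f_\pm(j)|\lesssim\lambda\zeta^{|j|}$. Moreover,

$$f_-+f_+-\lambda f_-=\lambda(2-\lambda)\zeta^{|j-n|}. \tag{15}$$

Fix $\chi\in C_c^\infty(-1,1)$ with $\chi=1$ on $[-\frac12,\frac12]$. With $\partial_l^2$ the centred second difference, set
$$\omega=-\frac{\partial_l^2\big(\chi(l/R)\chi(j/R)e^{\mathrm i\theta l}\big)}{2-2\cos\theta}=\tilde\chi(l,j)\,e^{\mathrm i\theta l}.$$
Since $R\theta\gtrsim1$, the function $\tilde\chi$ and its first and second differences are $O(1)$, $O(R^{-1})$ and $O(R^{-2})$. Also $\tilde\chi=1$ for $|l|,|j|\le R/2-1$.

Let $\mathbf v$ be the tuple whose only nonzero entries are $v_\pm=\omega f_\pm\in V_\pm$, and put $v=v_-+v_+$. Then

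$$m(v_\pm)\lesssim R^{-2}\lambda^2R/s=\lambda^2/\rho,\qquad a(v_-)\gtrsim R\lambda^2/n\approx\lambda\rho. \tag{16}$$

The second bound holds because $|v_-|$ falls from order $\lambda$ to zero over $2n$ rows in each central column.

*Step 2: its residual.* We claim that for every tuple $\mathbf w$, with $w=\sum w_i$,

$$\Big|a(v,w)-\lambda\sum_\pm a(v_\pm,w_\pm)\Big|\lesssim\lambda\rho^{-1/2}a_\lambda(\mathbf w)^{1/2}. \tag{17}$$

Each row of $Av_\pm$ is a second difference of a finitely supported sequence, so it annihilates affine sequences. Hence $a(v,w_0)=0$. By symmetry it remains to estimate $a(v-\lambda v_-,w_-)$, which involves only the rows $j<n$.

On these rows $A$ annihilates $e^{\mathrm i\theta l}\zeta^{|j-n|}$. So (15) and the discrete product rule give
$$|A(v-\lambda v_-)(l,j)|\lesssim\lambda sR^{-1}\zeta^{|j|}\qquad(j<n).$$
For $|j|\le n$, the squared $\ell^2$ norm of the row $w_-(\cdot,j)$ in the box is at most $2n\,a(w_-)\lesssim s^{-1}a_\lambda(\mathbf w)$. For $j\le-n$ we have $w_-=w-w_0$, so $w_-(\cdot,j)$ differs by an affine sequence from
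$$w_-(\cdot,-n)+w(\cdot,j)-w(\cdot,-n).$$
The squared norm of this sequence is $\lesssim(s^{-1}+|j|)\,a_\lambda(\mathbf w)$. Summing over the rows,
$$|a(v-\lambda v_-,w_-)|\lesssim\lambda sR^{-1/2}\sum_j\zeta^{|j|}(s^{-1}+|j|)^{1/2}a_\lambda(\mathbf w)^{1/2}\lesssim\lambda\rho^{-1/2}a_\lambda(\mathbf w)^{1/2}.$$
This proves (17).

*Step 3: a nearby eigenvalue.* Equip $\prod_{i\ge0}Z_i$ with the inner product $(\mathbf z,\mathbf w)_D=\sum b(z_i,w_i)$. Define the self-adjoint operator $\mathcal G$ by $(\mathcal G\mathbf z,\mathbf w)_D=k(\sum z_i,\sum w_i)$. It is the summation map followed by $z\mapsto(T_i^+z)_i$. Composing these maps in the other order gives $P_{\rm SPD}K$, so the two operators have the same nonzero eigenvalues.

For $\mathbf z=(\mathbf v,-\mathbf v)$, (16) and (17) give
$$|((\mathcal G-\lambda)\mathbf z,\mathbf w)_D|\lesssim\lambda\rho^{-1/2}b_\lambda(\mathbf w)^{1/2},\qquad\|\mathbf z\|_D^2\gtrsim\lambda\rho .$$

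Let $\mathbf e=(\mathbf y,\mathbf p)$ solve $(\mathcal G-\mathrm i\lambda)\mathbf e=(\mathcal G-\lambda)\mathbf z$. Testing with $\mathbf e$ and taking imaginary parts gives
$$\lambda\|\mathbf e\|_D^2\lesssim\lambda\rho^{-1/2}b_\lambda(\mathbf e)^{1/2}.$$
Next test with $(\mathbf y-\mathbf p,-\mathbf y-\mathbf p)$ and use the identity
$$\operatorname{Re}k((y,p),(y-p,-y-p))=b(y)+b(p).$$
This gives the same bound for $b(\sum e_i)$. Hence $b_\lambda(\mathbf e)\lesssim\lambda^2/\rho$, and so $\|\mathbf e\|_D\lesssim\rho^{-1}\|\mathbf z\|_D$.

Finally, $(\mathcal G-\lambda)(\mathbf z-\mathbf e)=(1-\mathrm i)\lambda\mathbf e$. So $\mathcal G$ has an eigenvalue within $C\lambda/\rho\lesssim1/\kappa$ of $\lambda$. It is nonzero because $\rho$ is large. □

We also use the following max-min theorem [10]. For a real self-adjoint operator and a given $\nu$, the largest relative residual of the minimal residual method after $\nu$ steps equals $\min_q\max_\lambda|q(\lambda)|$. Here $\lambda$ ranges over the spectrum, and $q$ over the polynomials of degree at most $\nu$ with $q(0)=1$.

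**Theorem 6.2.** *For $\Omega_0=\Omega=(0,1)^2$ and the uniform meshes above, there is $c>0$ with the following properties.*

(i) *For all $\alpha,h,H,\delta$ and all $\nu\le c\kappa$, there are data $y_d,f$ for which MINRES with $P_{\rm SPD}$, started from zero, satisfies*
$$\|r_\nu\|_{P_{\rm SPD}}\ge\tfrac12\|r_0\|_{P_{\rm SPD}}>0 .$$
*Here $\|r\|_{P_{\rm SPD}}^2=(P_{\rm SPD}r,r)$ is the quantity that MINRES minimizes.*

(ii) *Let $\nu\le c\sqrt{H/\delta}$. For all sufficiently large $\alpha$, depending on the meshes, there are data for which GMRES with $P_{\rm SI}$ satisfies $\|r_\nu\|_*\ge\frac12\|r_0\|_*>0$. Thus the exponent $1/2$ in Theorem 5.5 cannot be lowered.*

*Proof.* We may assume $\nu\ge1$, so that $\kappa$ is large in (i) and $H/\delta$ is large in (ii).

(i) Let $q$ have degree at most $\nu$ with $q(0)=1$. Put
$$F(x)=q(x/2)(1-x^2)^\nu,\qquad M=\max_{|x|\le1}|F(x)|\ge1,\qquad M'=\max_{|x|\le1/2}|q(x/2)| .$$
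Then $M\ge(3/4)^\nu M'$. Chebyshev's growth estimate gives $|q(x/2)|\le4^\nu M'$ on $[-1,1]$, so $|F(x)|\le(2/5)^\nu M'$ for $0.95\le|x|\le1$. Thus $M$ is attained in $|x|<0.95$.

Bernstein's inequality gives $|F'|\lesssim\nu M$ on $|x|\le0.99$. By Lemma 6.1, some eigenvalue $\lambda$ therefore satisfies
$$|q(\lambda)|\ge|F(2\lambda)|\ge M(1-C\nu/\kappa)\ge\tfrac12 .$$
The operator $P_{\rm SPD}K$ is self-adjoint in the inner product defined by $P_{\rm SPD}^{-1}$, so the max-min theorem applies. Every initial residual arises from some $y_d,f\in V_h$.

(ii) Let $S$ be the additive Schwarz operator for $a$ on $V_h$. For $\sigma=0$ we have $P_{\rm SPD}K(y,p)=(-Sp,-Sy)$ and $T=\operatorname{diag}(S,S)$. By Lemma 6.1, every point of $[0,\frac12]$ lies within $C\delta/H$ of an eigenvalue of $S$ in that interval.

Markov's inequality on $[0,\frac12]$ gives $\max|q|\ge1-C\nu^2\delta/H\ge\frac34$ on the spectrum of $S$. So some $r_0$ has relative residual at least $\frac34$ after $\nu$ steps. The vectors $Tr_0,\dots,T^\nu r_0$ are independent, since otherwise that residual would vanish. The residual therefore depends continuously on $\sigma$ near $\sigma=0$, which proves the claim. □

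## 7. Comparison with the reported experiments

The separation between the two methods does not depend on their different residual norms. Let $\Omega_0=\Omega$. For an error $e$, both $\|Te\|_b$ and $\|Ke\|_{P_{\rm SPD}}$ lie between $c\kappa^{-1}\|e\|_b$ and $C\|e\|_b$. So GMRES with $P_{\rm SI}$ halves even the MINRES residual norm in $O(\sqrt\kappa\log2\kappa)$ steps, whereas MINRES can need $c\kappa$ steps. The lower bound concerns the algorithm of [14] as stated. It does not apply to variants that accelerate $P_{\rm SPD}$ by an inner iteration.

The results agree qualitatively with Tables 1 and 3 of [14]. Take $\alpha=1$, $H=1/4$ and $\delta=h$, and let $h$ decrease from $1/8$ to $1/128$. The MINRES count rises from 32 to 220, while the GMRES count rises from 16 to 25. For $\alpha=10^{-8}$ we have $\kappa<3$ on all these meshes, and the counts do not exceed 71 and 17.

For a local control with $\alpha=10^{-8}$ and $H=1/4$, Table 5 of [14] shows a faster rise, from 15 to 46. There $H/\alpha^{1/4}=25$, and the constants of Theorem 5.5 under (B) depend on this ratio. We have not determined the sharp dependence on the overlap for local controls as $H/\alpha^{1/4}\to\infty$.
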